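\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\TV}{D_{\rm TV}}
\newcommand{\ee}{\mathrm e}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{Polynomial-cost inverse Rosenblatt transports for bridging densities with an area law above R\'enyi order two}
\author{Claude}
\date{Autonomous unpublished manuscript}

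\begin{document}
\maketitle

\begin{abstract}
Tensor-train constructions of the inverse Rosenblatt transport read an unnormalised density along coordinate lines, or fibres, and use bridging densities to locate its mass. Their error bounds presuppose that the underlying cross approximation succeeds. This paper gives a cross algorithm whose success can be proved without target samples or supplied pivots. It replaces maximum-volume pivoting by importance resampling.
Suppose that the bridging sequence starts at a product measure, has polynomial length and bounded successive ratios, and has R\'enyi mutual information $\mathcal O(\log d)$, of a fixed order $\alpha>2$, between the first $k$ and the last $d-k$ variables for every $k$. We prove that polynomially many fibres then give the normalising constant to small relative error and a monotone triangular transport with small total variation error. The cost is quadratic, up to logarithms, in an information parameter that replaces the tensor rank, and the exponent two is optimal. The threshold in $\alpha$ is also sharp: for $\alpha\le2$, every algorithm can be forced to read exponentially many fibres, even at tensor rank two.
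The upper bound comes from a general theorem that assumes a tail bound on the information and an expansion property of small sets. It covers some targets for which both simulated tempering and all tensor-train densities of polynomial rank fail.
\end{abstract}

\section{Introduction}

Many problems in Bayesian inference and statistical physics ask for samples from a high-dimensional measure that is known only through an unnormalised density $\pi$. When the measure is concentrated and has many modes, the main difficulty is to find where its mass lies. A transport map that pushes a uniform measure forward to the target solves the problem, provided that the map can be built from a moderate number of evaluations of $\pi$.

Dolgov et al.\ \cite{DAFS} build such a map, the inverse Rosenblatt transport, from a tensor-train (TT) approximation computed by the TT-cross algorithm \cite{OT}. Cui and Dolgov \cite{CD} make this approach effective for concentrated targets. Their deep inverse Rosenblatt transport (DIRT) composes squared TT approximations along a sequence of bridging densities. They observe that a single TT-cross iteration per level can suffice when it starts from the index sets of the previous level \cite[Section 6.1]{CD}. Their error analysis, like the later analyses in \cite{CDZ,ZZCS}, takes the accuracy of each layer as a hypothesis. It leaves open when cross sweeps guided by bridging densities actually find the target, and at what cost. In this work, we give sufficient conditions for a randomised cross algorithm to do so, together with lower bounds that hold for all algorithms.

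\subsection{Outline and contributions}

Two difficulties arise. First, good pivots must come from the region of high probability, which is the region being sought. Second, a set of small mass that is overlooked at one level can grow by a constant factor at every later level. A small approximation error at each level is therefore insufficient. The algorithm has to recover mass that it has missed.

Section~\ref{sec:background} fixes the cost model, which counts fibres of the density, and introduces the information carried across each cut $(x_{\le k},x_{>k})$. A bound on this information is called an \emph{area law}. Low TT rank implies an area law of R\'enyi order two.

In Section~\ref{sec:cross}, we introduce the \emph{resampled cross}. It has the nested index sets and alternating sweeps of TT-cross, but draws the index sets at random and gives them weights. Each index set is then an unbiased quadrature rule for half of the variables. These rules define an inverse Rosenblatt transport without any matrix factorisation.

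In Section~\ref{sec:error}, we prove that the sweeps correct their own errors. Every sweep removes a fixed fraction of the missing mass, down to a prescribed level, unless the missing set is a \emph{trap}. A trap is a small set that can hardly be entered by splicing prefixes and suffixes of points outside it. Theorem~\ref{thm:main} gives a cost bound under three hypotheses: overlap of successive levels, a tail bound on the information, and absence of traps in one range of masses. It suffices that these hold for some sequence dominated by the bridging densities, which the algorithm need not know. In particular, sequences of approximately low TT rank with overlap and without traps can be followed at polynomial cost (Corollary~\ref{cor:rank}).

In Section~\ref{sec:threshold}, we show that an area law of any R\'enyi order $\alpha>2$ excludes traps by itself. For $L$ bridging densities with bounded successive ratios, the cost of reaching accuracy $\epsilon$ with constant probability is then
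\[
R^2\log^2(2R)\cdot{\rm poly}(d,L,1/\epsilon),
\]
where $R$ is the information parameter defined in \eqref{eq:R} (Theorem~\ref{thm:renyi}). No smoothness, rank bound or mixing of a Markov chain is assumed. Theorem~\ref{thm:lower} shows that no algorithm can improve the exponent of $R$, and that no polynomial bound is possible for $\alpha\le2$, even at TT rank two.

In Section~\ref{sec:examples}, we verify the hypotheses for two families. The first consists of small-noise posteriors with blockwise observations and possibly exponentially many modes. Here the number of fibres is polynomial in the dimension and polylogarithmic in the noise level. In the second family $R$ is bounded, although simulated tempering and TT densities both need superpolynomial resources.

Our guarantees concern the resampled cross. We do not prove convergence of maximum-volume TT-cross or of DIRT itself. Also, unlike a TT surrogate, our transport reads further fibres of $\pi$ each time it is evaluated.

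\subsection{Related work}

\begin{itemize}
\item \emph{Cross approximation.} The error bounds of Savostyanov \cite{Sav} and Qin et al.\ \cite{Qin} concern index sets of maximum volume, assert the existence of good index sets, or depend on the conditioning of the chosen ones. They do not bound the cost of finding such sets. Low-rank sequence models can be learned in polynomial time from conditional samples \cite{KKMZ,LM}. That oracle simulates the Rosenblatt conditionals, which are the objects we have to construct.

\item \emph{Multimodal sampling.} Guarantees for tempering \cite{WSH,GLR} and sequential Monte Carlo \cite{MS,LS} assume that a Markov kernel mixes within each mode. Their costs depend on the number of modes or on the smallest mode weight. Lee and Santana-Gijzen \cite{LS} use hypercontractivity of the local dynamics, which plays a role similar to our condition $\alpha>2$. Our bounds involve neither local dynamics nor the number of modes. The obstruction caused by a narrow mode that emerges during tempering is well known \cite{WSH2,GLR}. Our lower bound measures its size in terms of R\'enyi information.

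\item \emph{Particle methods.} A single sweep is a particle filter with a look-ahead function, and its martingale structure is standard \cite{DM}. Particles are combined from two directions in two-filter smoothing \cite{BDM}, and proposals are refined iteratively in \cite{IM,GJL}. These methods use a known graphical factorisation. Splicing is the crossover move of evolutionary Monte Carlo \cite{LW}. Sample sets are also propagated coordinate by coordinate to count the words of a given automaton \cite{ACJR}.

\item \emph{Information and expansion.} Area laws for mutual information are studied in \cite{WVHC,SASC}. The principle that the tail of a log-likelihood ratio determines a sample size appears in \cite{HV,ChD}. The link between hypercontractivity and the spreading of small sets goes back to \cite{AG}, and our expansion condition is modelled on the conductance of \cite{LSi}. To our knowledge, the splice boundary, the self-correction of cross sweeps and the resulting complexity threshold are new.
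\end{itemize}

\section{Background}\label{sec:background}

This section introduces the notation, the transport and the cost model. It then relates tensor ranks to information.

\subsection{Notation}

Let $d\ge2$, let $\X=\X_1\times\cdots\times\X_d$ with Borel sets $\X_k\subseteq\mathbb R$, and let $\lambda=\lambda_1\otimes\cdots\otimes\lambda_d$ be a product probability measure. Its factors may be continuous or discrete. All sets and functions are Borel, and all densities are taken with respect to $\lambda$. We identify a probability density $\rho$ with its measure and write $\rho(g)=\int g\rho\,d\lambda$.

We call $x_{\le k}=(x_1,\dots,x_k)$ a prefix and $x_{>k}=(x_{k+1},\dots,x_d)$ a suffix, and use the same subscripts for $\X$ and $\lambda$. For $g\ge0$, the marginal functions are defined pointwise by
\[
g_{\le k}(a)=\int g(a,b)\,\lambda_{>k}(db),\qquad g_{>k}(b)=\int g(a,b)\,\lambda_{\le k}(da).
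\]
The first notation is also used for a function of $x_{\le m}$ with $m\ge k$. Conditioning on an empty tuple has no effect.

The bridging densities $\pi_0=1,\pi_1,\dots,\pi_L=\pi$ are positive and bounded. We put $z_j=\lambda(\pi_j)$ and $\nu_j=\pi_j/z_j$, and write $z=z_L$ and $\nu=\nu_L$. The constants $z_1,\dots,z_L$ are unknown. The standard example is tempering, $\pi_j=\pi^{\beta_j}$ with $0=\beta_0<\dots<\beta_L=1$.

\subsection{Inverse Rosenblatt transport}

Given positive bounded functions $q_k$ on $\X_{\le k}$ for $k<d$, and $q_d=\pi$, define the probability density
\begin{equation}\label{eq:fhat}
\hat f(x)=\prod_{k=1}^d\frac{q_k(x_{\le k})}{\int q_k(x_{<k},t)\,\lambda_k(dt)}.
\end{equation}
The $k$-th factor is the conditional density of $x_k$ given $x_{<k}$. Applying the corresponding quantile functions in turn to $u_1,\dots,u_d\in(0,1)$ defines the inverse Rosenblatt transport $\hat T$ \cite{Ros}. It is lower-triangular, its $k$-th component is non-decreasing in $u_k$, and it pushes the uniform measure forward to $\hat f$. The functions $q_k$ need not be marginals of a common density.

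\begin{proposition}\label{prop:tv}
Let $\hat z=\lambda_1(q_1)$ and $\Delta=\sum_{k=1}^{d-1}\|q_k/z-\nu_{\le k}\|_{L^1(\lambda_{\le k})}$. Then $\TV(\nu,\hat f)\le\Delta$ and $|\hat z/z-1|\le\Delta$.
\end{proposition}
\begin{proof}
Couple the coordinates one at a time. This bounds $\TV(\nu,\hat f)$ by the sum over $k$ of the $\nu$-average distance between the $k$-th conditionals. For non-negative functions $u,w$ with integrals $U,W>0$, we have
\[
\tfrac12U\,\|u/U-w/W\|_1\le\tfrac12\big(\|u-w\|_1+|U-W|\big)\le\|u-w\|_1.
\]
Take $u=\nu_{\le k}(x_{<k},\cdot)$ and $w=q_k(x_{<k},\cdot)/z$, and integrate over $x_{<k}$. The second claim follows from the term $k=1$ of $\Delta$.
\end{proof}

\subsection{Fibres}

A \emph{fibre} is a univariate function $t\mapsto\pi_j(a,t,b)$ with $a\in\X_{<k}$ and $b\in\X_{>k}$. We measure cost by the number of fibres read, and treat univariate integration and sampling as exact. If every $\X_k$ has at most $n$ points, a fibre costs at most $n$ density evaluations. For continuous variables, the model leaves out the cost and error of one-dimensional quadrature. A sweep of TT-cross with index sets of size $N$ reads $\mathcal O(dN^2)$ fibres.

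\subsection{Information across a cut}

For a probability density $\rho$ and $1\le k<d$, define the \emph{information ratio}
\[
\iota_k(x)=\frac{\rho(x)}{\rho_{\le k}(x_{\le k})\,\rho_{>k}(x_{>k})},
\]
with $\iota_k=\infty$ on the $\rho$-null set where the denominator vanishes. The R\'enyi mutual information of order $\alpha$ across the $k$-th cut is $(\alpha-1)^{-1}\log\rho(\iota_k^{\alpha-1})$, extended by limits to $\alpha=1$ and $\alpha=\infty$. It is non-negative and non-decreasing in $\alpha>0$. For $2<\alpha<\infty$, we set
\begin{equation}\label{eq:R}
R_\alpha(\rho)=\Big(\sum_{k=1}^{d-1}\rho(\iota_k^{\alpha-1})\Big)^{1/(\alpha-2)},\qquad
R_\infty(\rho)=\max_k\|\iota_k\|_{L^\infty(\rho)}.
\end{equation}
These numbers are at least one. For fixed $\alpha>2$, the parameter $R_\alpha$ is polynomial in $d$ if the information of order $\alpha$ is $\mathcal O(\log d)$ at every cut.

We say that a density has TT ranks at most $p$ if, across each cut, it is a sum of $p$ products of integrable functions of either sign. The squared approximation $\gamma+\tilde g^2$ of \cite{CD} has ranks at most $p^2+1$ when $\tilde g$ has ranks at most $p$.

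\begin{proposition}\label{prop:rank}
Let $\tilde\rho$ be a probability density with TT ranks at most $p$ and information ratios $\tilde\iota_k$. Then $\tilde\rho(\tilde\iota_k)\le p$ for all $k$. If $\TV(\rho,\tilde\rho)\le\tau$, then
\[
\rho\big(\max_k\iota_k>r\big)\le4\tau+16dp/r\qquad\text{for all }r>0.
\]
\end{proposition}
\begin{proof}
The function $\tilde\iota_k$ is the kernel of the conditional expectation from $L^2(\tilde\rho_{>k})$ to $L^2(\tilde\rho_{\le k})$. This operator is a contraction of rank at most $p$. Its squared Hilbert--Schmidt norm, which equals $\tilde\rho(\tilde\iota_k)$, is thus at most $p$.

The set $\{\rho>2\tilde\rho\}$ has $\rho$-mass at most $2\tau$. Let $H$ be the set where $\tilde\rho_{\le k}>2\rho_{\le k}$ for some $k$. Partitioning $H$ by the first such $k$ gives $\tilde\rho(H)\ge2\rho(H)$, so $\rho(H)\le\tau$. The same holds for suffixes. Outside these three sets, $\rho\le2\tilde\rho$ and $\iota_k\le8\tilde\iota_k$. The remaining mass is at most $2\sum_k\tilde\rho(\tilde\iota_k>r/8)\le16dp/r$.
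\end{proof}

In contrast to ranks, information bounds survive arbitrary bounded multiplicative perturbations.

\begin{proposition}\label{prop:mixture}
Suppose that $K^{-1}\tilde\rho\le\rho\le K\tilde\rho$, where $\tilde\rho=\sum_iw_i\,f_i(x_{\le k})\,g_i(x_{>k})$ is a mixture of products of probability densities with weights $w_i\ge w>0$. Then $\iota_k\le K^3/w$, $\rho$-almost surely.
\end{proposition}
\begin{proof}
We have $K^2\rho_{\le k}\,\rho_{>k}\ge\tilde\rho_{\le k}\,\tilde\rho_{>k}\ge\sum_iw_i^2f_ig_i\ge w\tilde\rho\ge w\rho/K$.
\end{proof}

\section{Resampled cross}\label{sec:cross}

\subsection{Alternating construction}

For each cut $1\le k<d$, the algorithm keeps a \emph{left rule} $\cL_k$ and a \emph{right rule} $\cR_k$. These are positive measures with at most $N$ atoms on $\X_{\le k}$ and $\X_{>k}$, respectively. The rules $\cL_0$ and $\cR_d$ are unit masses on the empty tuple.

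A \emph{forward sweep} for $\pi_j$ holds the right rules fixed. For $k=1,\dots,d-1$, it forms
\begin{equation}\label{eq:q}
q_k(a)=\int\pi_j(a,b)\,\cR_k(db),\qquad \hat z_k=(\cL_{k-1}\otimes\lambda_k)(q_k).
\end{equation}
It then draws $a_1,\dots,a_N$ independently from the probability measure $\hat z_k^{-1}q_k\cdot(\cL_{k-1}\otimes\lambda_k)$ and sets
\begin{equation}\label{eq:update}
\cL_k=\frac1N\sum_{i=1}^N\frac{\hat z_k}{q_k(a_i)}\,\delta_{a_i}.
\end{equation}
This step reads the at most $N^2$ fibres that join an atom of $\cL_{k-1}$ to an atom of $\cR_k$.

A \emph{backward sweep} is the same procedure with the order of the coordinates reversed. For $k=d-1,\dots,1$, it forms $\bar q_k(b)=\int\pi_j(a,b)\,\cL_k(da)$ and obtains $\cR_k$ by resampling $\lambda_{k+1}\otimes\cR_{k+1}$ with $\bar q_k$ in place of $q_k$. All statements about forward sweeps below have a mirror image for backward sweeps.

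\begin{algorithm}[htb]
\caption{Resampled cross}\label{alg:cross}
\begin{algorithmic}[1]
\State Choose a rule size $N$ and an even number $J$ of sweeps per level.
\State Take arbitrary unit point masses as left rules, and run a backward sweep for $\pi_0=1$.
\For{$j=1,\dots,L$}
\State Run $J$ sweeps for $\pi_j$, alternately forward and backward, from the current rules.
\EndFor
\State Form $q_k$ from $\pi$ and the final right rules by \eqref{eq:q}.
\State Return $\hat z=\lambda_1(q_1)$, the density $\hat f$ in \eqref{eq:fhat} and its transport $\hat T$.
\end{algorithmic}
\end{algorithm}

Put $M=LJ$. Algorithm~\ref{alg:cross} reads at most $MdN^2$ fibres. On a grid with $n$ points per coordinate, it uses $\mathcal O(nMdN^2)$ arithmetic operations. Afterwards, one evaluation of $\hat T$ or $\hat f$ reads at most $dN$ fibres.

\begin{proposition}\label{prop:unbiased}
Conditionally on the state before a forward sweep, $\E\,\cL_k(g)=\lambda_{\le k}(g)$ for every $g\ge0$. Unconditionally, $\E\hat z_k=z_j$ in every sweep for $\pi_j$, and $\E\hat z=z$.
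\end{proposition}
\begin{proof}
By \eqref{eq:update}, the mean of $\cL_k(g)$ given the preceding steps is $(\cL_{k-1}\otimes\lambda_k)(g)$. Induction gives the first claim. Next, $\hat z_k=(\cL_{k-1}\otimes\lambda_k\otimes\cR_k)(\pi_j)$. Averaging over the current sweep replaces $\cL_{k-1}$ by $\lambda_{<k}$, and averaging over the preceding sweep then replaces $\cR_k$ by $\lambda_{>k}$. The same argument applies to $\hat z$. In the initial sweep, all normalisers equal one.
\end{proof}

\subsection{Quadrature error of one sweep}

The new rules are accurate for every integrand whose marginals are dominated by the functions $q_k$. No upper bound on the $q_k$ is needed beyond a bound on the sum of the normalisers.

\begin{lemma}\label{lem:sweep}
Condition on the state before a forward sweep. Let $1\le m<d$, and let $g\ge0$ be a function on $\X_{\le m}$ with integral $\mu>0$. Suppose that $g_{\le k}\le Bq_k$ for $1\le k\le m$, and put $V=(B/N)\sum_{k=1}^{d-1}\hat z_k$. Then, for every $A>0$,
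\begin{align}
\Pp\big[\cL_m(g)\le\mu/4\ \text{ and }\ V\le A\big]&\le\exp\big(-\mu/(4A)\big),\label{eq:tail}\\
\E\,|\cL_m(g)-\mu|&\le\sqrt{2\mu\,\E V}.\label{eq:mean}
\end{align}
\end{lemma}
\begin{proof}
Let $Y_0=\mu$, $Y_k=\cL_k(g_{\le k})$ and $v_k=B\hat z_k/N$. Write $\E_{k-1}$ for expectation given the first $k-1$ steps, which determine $v_k$. Given these steps, $Y_k$ is a sum of $N$ independent copies of a variable $\xi\in[0,v_k]$ with mean $Y_{k-1}/N$.

For $u>0$, we have $1-\ee^{-\xi/u}\ge\xi/(u+\xi)\ge\xi/(u+v_k)$. Hence
\[
\E_{k-1}\ee^{-Y_k/u}\le\Big(1-\frac{Y_{k-1}}{N(u+v_k)}\Big)^N\le\ee^{-Y_{k-1}/(u+v_k)}.
\]
Put $u_k=2A-v_1-\dots-v_k$. Define $Z_k=\ee^{-Y_k/u_k}$ if $u_k\ge A$, and $Z_k=0$ otherwise. Since $u_k+v_k=u_{k-1}$, the sequence $Z_k$ is a non-negative supermartingale with $Z_0=\ee^{-\mu/(2A)}$. On the event in \eqref{eq:tail}, we have $Z_m\ge\ee^{-\mu/(4A)}$. Markov's inequality proves \eqref{eq:tail}.

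The conditional variance of $Y_k$ is at most $v_kY_{k-1}$. Using $\log y\le y-1$, we obtain
\[
\E_{k-1}[Y_k\log Y_k]-Y_{k-1}\log Y_{k-1}\le\frac{\E_{k-1}Y_k^2}{Y_{k-1}}-Y_{k-1}\le v_k
\]
when $Y_{k-1}>0$. The left side vanishes when $Y_{k-1}=0$. Summing gives $\E[Y_m\log(Y_m/\mu)]\le\E V$. Pinsker's inequality for the probability density $Y_m/\mu$ with respect to $\Pp$ now gives \eqref{eq:mean}.
\end{proof}

\section{Self-correction and error analysis}\label{sec:error}

\subsection{Splice boundary}

A cross method reaches new points by joining a known prefix to a known suffix through one free coordinate. The following boundary consists of the points of a set that can be assembled in this way from its complement.

\begin{definition}
For a probability density $\rho$, a set $S\subseteq\X$ and $0<s\le1/2$, the \emph{splice boundary} is
\[
\partial_sS=\big\{x\in S:\ \rho(S^c\mid x_{<k})\ge s\ \text{ and }\ \rho(S^c\mid x_{>k})\ge s\ \text{ for some }1\le k\le d\big\}.
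\]
\end{definition}

\begin{assumption}\label{ass}
There are constants $C,r\ge1$, $s\in(0,1/2]$ and $\eta\in(0,1)$, and probability densities $\rho_0=1,\rho_1,\dots,\rho_L$, such that the following hold for $j=1,\dots,L$. The ratios $\iota_k$ and the boundary $\partial_s$ are those of $\rho_j$.
\begin{itemize}
\item[(A1)] \emph{Overlap.} We have $\rho_j\le C\nu_j$, and $\rho_j(S)\le C(\rho_{j-1}(S)+\eta)$ for all sets $S$.
\item[(A2)] \emph{Area law.} We have $\rho_j(\max_k\iota_k>r)\le s^2\eta$.
\item[(A3)] \emph{No traps.} We have $\rho_j(\partial_sS)\ge s(\rho_j(S)-\eta)$ whenever $\rho_j(S)\le12C\eta$.
\end{itemize}
\end{assumption}

The assumption is invariant under reversal of the coordinates. The simplest choice is $\rho_j=\nu_j$. Other choices allow us to discard, in the analysis only, modes that fade away along the sequence. Condition (A3) constrains only sets with mass between $\eta$ and $12C\eta$, so heavier modes may be separated by arbitrarily high barriers.

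\begin{remark}
Condition (A3) follows from the corresponding conductance bound for the Gibbs sampler. Fix $k$, and let $x_{-k}$ denote all coordinates except $x_k$. The set $S\setminus\partial_sS$ is covered by $E=\{\rho(S^c\mid x_{<k})<s\}$ and its analogue for $x_{>k}$. Since $\rho(E)\le2\rho(S)$, we have $\int_E\rho(S^c\mid x_{-k})\,d\rho=\rho(E\cap S^c)\le2s\rho(S)$. Therefore
\[
\frac1d\sum_{k=1}^d\int_S\rho(S^c\mid x_{-k})\,d\rho\le\rho(\partial_sS)+4s\rho(S).
\]
If the random-scan Gibbs sampler leaves $S$ with average probability at least $5s$, then $\rho(\partial_sS)\ge s\rho(S)$.
\end{remark}

\subsection{Contraction of the missing mass}

In the next lemma, $D_m$ stands for the prefixes that a forward sweep represents well. A suffix is useful to the following backward sweep if it has a reasonable probability of being attached to such a prefix. The lemma bounds the mass of the points that have a useless suffix. The bound loses no factor of $d$.

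\begin{lemma}\label{lem:contract}
Let $\rho$ satisfy (A2) and (A3). Let $D_1\supseteq\dots\supseteq D_{d-1}$ be subsets of $\X$ such that membership of $D_m$ depends only on $x_{\le m}$. Suppose that $S=\X\setminus D_{d-1}$ has $\rho(S)\le12C\eta$. Define
\[
w_m(b)=\rho\big(D_m\cap\{\iota_m\le r\}\mid x_{>m}=b\big),\qquad
F=\big\{x:\ \min_{1\le m<d}w_m(x_{>m})<s^2/8\big\}.
\]
Then $\rho(F)\le(1-3s/4)\rho(S)+4s\eta$.
\end{lemma}
\begin{proof}
Partition $F$ into sets $F_m$ according to the largest $m$ with $w_m(x_{>m})<s^2/8$. Membership of $F_m$ depends only on $x_{>m}$. Conditioning on $x_{>m}$, and using disjointness and (A2), gives
\begin{equation}\label{eq:leak}
\sum_m\rho(F_m\cap D_m)\le\sum_m\Big(\int_{F_m}w_m\,d\rho+\rho(F_m\cap\{\iota_m>r\})\Big)\le\frac{s^2}8\rho(F)+s^2\eta.
\end{equation}

Consider $x\in(F_m\setminus D_m)\cap\partial_sS$, and let $k$ be an index as in the definition of $\partial_sS$. If $k>m$, then $x_{<k}$ determines that $x\notin D_m$. Since $S^c\subseteq D_m$, this gives $\rho(S^c\mid x_{<k})=0$, a contradiction. Thus $k\le m$, and $x_{>k}$ determines that $x\in F_m$. It follows that
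\[
\rho(F_m\cap S^c\mid x_{>k})=\rho(S^c\mid x_{>k})\ge s.
\]
The left side is a martingale as $k$ decreases from $m$ to $1$. Doob's maximal inequality yields
\begin{equation}\label{eq:doob}
\rho\big((F_m\setminus D_m)\cap\partial_sS\big)\le\rho(F_m\cap S^c)/s\le\rho(F_m\cap D_m)/s.
\end{equation}

All other points of $F_m\setminus D_m$ lie in $S\setminus\partial_sS$. We sum over $m$ and apply \eqref{eq:leak}, \eqref{eq:doob}, (A3) and $1+1/s\le2/s$ to obtain
\[
\rho(F)\le\rho(S\setminus\partial_sS)+\frac2s\Big(\frac{s^2}8\rho(F)+s^2\eta\Big)\le(1-s)\rho(S)+\frac s4\rho(F)+3s\eta.
\]
The result follows from $(1-s)/(1-s/4)\le1-3s/4$ and $3/(1-s/4)\le4$.
\end{proof}

\subsection{Transport error}

\begin{theorem}\label{thm:main}
Let $\epsilon,\delta\in(0,1)$. Suppose that Assumption~\ref{ass} holds with
\begin{equation}\label{eq:eta}
\eta+\TV(\rho_L,\nu)\le\frac{\epsilon\delta}{80d}.
\end{equation}
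Run Algorithm~\ref{alg:cross} with an even $J\ge2s^{-1}\log(12C)$, with $M=LJ$, and with
\begin{equation}\label{eq:N}
N\ge\frac{2^{13}C^2rd}{s^4}\Big(\frac M\delta\log\frac{2dM}{s\eta\delta}+\frac{d^2}{\epsilon^2\delta^2}\Big).
\end{equation}
Then the algorithm reads at most $MdN^2$ fibres, and with probability at least $1-\delta$ its output satisfies
\begin{equation}\label{eq:goal}
\TV(\nu,\hat f)\le\epsilon\qquad\text{and}\qquad|\hat z-z|\le\epsilon z.
\end{equation}
\end{theorem}

\begin{proof}
Number the sweeps by $t=0,\dots,M$, so that sweep $t$ uses level $j(t)=\lceil t/J\rceil$. Put $c=s^2/(32C)$. For a forward sweep at level $j$, define the \emph{unresolved set}
\[
S_t=\big\{x:\ q_k(x_{\le k})<c\,z_j\,(\rho_j)_{\le k}(x_{\le k})\ \text{ for some }1\le k<d\big\}.
\]
For a backward sweep, use $\bar q_k$ and $(\rho_j)_{>k}$ instead. The set $S_t$ is determined before sweep $t$ begins. Let $e_t=\rho_{j(t)}(S_t)$. In the initial sweep $\bar q_k=1$, so $e_0=0$.

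In sweep $t$, we apply Lemma~\ref{lem:sweep} with $B=2Cr/(c\,z_{j(t)})$ and write $V_t$ for the resulting variable $V$. Proposition~\ref{prop:unbiased} gives
\begin{equation}\label{eq:v}
\E V_t\le v:=\frac{64C^2rd}{s^2N}.
\end{equation}

\emph{Step 1: sampling failures are rare.} Let $t<M$. By symmetry, suppose that sweep $t$ is forward. Write $\rho=\rho_{j(t)}$, and mark the quantities of level $j(t+1)$ by a superscript $+$. Define the nested sets
\[
D_m=\big\{x:\ q_k\ge c\,z_{j(t)}\,\rho_{\le k}\ \text{ and }\ \rho^+_{\le k}\le2C\rho_{\le k}\ \text{ at }x_{\le k},\text{ for all }1\le k\le m\big\}.
\]
For each suffix $b$ with $\rho^+_{>m}(b)>0$, set
\[
g^{m,b}(a)=\frac{\rho^+(a,b)}{\rho^+_{>m}(b)}\,\I_{D_m}(a)\,\I[\iota^+_m(a,b)\le r].
\]
Its integral is the function $w_m(b)$ of Lemma~\ref{lem:contract}, taken for $\rho^+$. Moreover, $g^{m,b}\le r\rho^+_{\le m}\I_{D_m}$. Thus, for $k\le m$,
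\[
(g^{m,b})_{\le k}\le r\rho^+_{\le k}\I_{D_k}\le2Cr\rho_{\le k}\I_{D_k}\le Bq_k,
\]
so Lemma~\ref{lem:sweep} applies.

Let $U_t$ be the $\rho^+$-mass of the points $x$ for which some suffix $b=x_{>m}$ has $w_m(b)\ge s^2/8$ but $\cL_m(g^{m,b})\le s^2/32$. Put $A=4Mv/\delta$. By \eqref{eq:tail}, Fubini's theorem and \eqref{eq:N},
\[
\E\big[U_t\,\I[V_t\le A]\big]\le d\exp\Big(-\frac{s^2}{32A}\Big)
=d\exp\Big(-\frac{s^4\delta N}{2^{13}C^2rdM}\Big)\le\frac{s\eta\delta}{2M}.
\]
Two applications of Markov's inequality give $\Pp[U_t>2s\eta]\le v/A+\delta/(4M)=\delta/(2M)$. Hence the event
\[
\mathcal G=\{U_t\le2s\eta\ \text{ for all }0\le t<M\}
\]
has probability at least $1-\delta/2$. It is determined before the last sweep.

\emph{Step 2: the unresolved mass stays small.} Keep the notation of Step 1. If $\cL_m(g^{m,b})>s^2/32$, then $\rho^+\le C\nu^+$ shows that the next sweep has
\[
\bar q_m(b)=\cL_m\big(\pi^+(\cdot,b)\big)\ge\frac{z^+}C\,\rho^+_{>m}(b)\,\cL_m(g^{m,b})\ge c\,z^+\rho^+_{>m}(b).
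\]
Therefore $e_{t+1}\le\rho^+(F)+U_t$, with $F$ as in Lemma~\ref{lem:contract}. Put $S=\X\setminus D_{d-1}$. On $\mathcal G$, that lemma gives
\begin{equation}\label{eq:recursion}
e_{t+1}-8\eta\le(1-3s/4)\big(\rho^+(S)-8\eta\big)\qquad\text{whenever }\rho^+(S)\le12C\eta.
\end{equation}

If the level does not change, then $S=S_t$ and $\rho^+(S)=e_t$. If it changes, then $S=S_t\cup H$, where $H$ is the set on which $\rho^+_{\le k}>2C\rho_{\le k}$ for some $k<d$. Partitioning $H$ by the first such $k$ gives $\rho^+(H)\ge2C\rho(H)$. By (A1), $\rho^+(H)\le\rho^+(H)/2+C\eta$, so $\rho^+(H)\le2C\eta$. A second use of (A1) gives
\[
\rho^+(S)\le C(e_t+\eta)+2C\eta\le12C\eta\qquad\text{if }e_t\le9\eta.
\]

Suppose that $e_{(j-1)J}\le9\eta$. Then \eqref{eq:recursion} applies at the change to level $j$. Its conclusion preserves the bound $12C\eta$, so it applies $J$ times in succession. This yields
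\[
e_{jJ}\le8\eta+(1-3s/4)^J\,12C\eta\le9\eta.
\]
By induction, $e_M\le9\eta$ on $\mathcal G$.

\emph{Step 3: the last sweep.} Condition on a history in $\mathcal G$, and write $\E'$ for the expectation over sweep $M$, which is backward. Let $\rho=\rho_L$ and
\[
h=\min(\rho,\nu)\,\I_{S_M^c}\,\I[\max_k\iota_k\le r].
\]
Then $0\le h\le\nu$ and $\lambda(\nu-h)\le\TV(\rho,\nu)+10\eta$.

Fix a cut $k$ and a prefix $a$ with $\rho_{\le k}(a)>0$. The function $g=h(a,\cdot)/\rho_{\le k}(a)$ has integral at most one and is bounded by $r\rho_{>k}$. For $k\le l<d$, its marginal on $\X_{>l}$ is bounded by $r\rho_{>l}$ and vanishes wherever $\bar q_l<cz\rho_{>l}$. This marginal is therefore at most $B\bar q_l$. The mirror image of \eqref{eq:mean} gives
\[
\E'\big|\cR_k(h(a,\cdot))-h_{\le k}(a)\big|\le\rho_{\le k}(a)\sqrt{2\E'V_M}.
\]
The same bound holds trivially if $h_{\le k}(a)=0$. By Proposition~\ref{prop:unbiased}, the corresponding mean error for $\nu-h$ is at most $2(\nu-h)_{\le k}(a)$. The output satisfies $q_k(a)/z=\cR_k(\nu(a,\cdot))$. We add the two errors, integrate over $a$ and sum over $k$. Jensen's inequality, \eqref{eq:eta}, \eqref{eq:N} and \eqref{eq:v} then give
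\[
\E[\Delta\,\I_{\mathcal G}]\le d\big(2\TV(\rho,\nu)+20\eta+\sqrt{2v}\big)\le\frac{\epsilon\delta}4+\frac{\epsilon\delta}8.
\]
Thus $\Pp[\Delta>\epsilon]\le\delta$, and Proposition~\ref{prop:tv} completes the proof.
\end{proof}

The theorem applies in particular when the bridging densities admit good TT approximations. Only the existence of these approximations is used.

\begin{corollary}\label{cor:rank}
Let $\eta\le\epsilon\delta/(80d)$. Suppose that each $\nu_j$, $1\le j\le L$, satisfies $\nu_j\le C\nu_{j-1}$ and (A3), and lies within total variation distance $s^2\eta/8$ of a probability density with TT ranks at most $p$. Then Algorithm~\ref{alg:cross} achieves \eqref{eq:goal} with probability at least $1-\delta$ from $p^2\cdot{\rm poly}(d,L,C,1/s,1/\eta)$ fibres.
\end{corollary}
\begin{proof}
Take $\rho_j=\nu_j$. By Proposition~\ref{prop:rank}, (A2) holds with $r=32dp/(s^2\eta)$. Apply Theorem~\ref{thm:main} and note that $1/(\epsilon\delta)\le1/\eta$.
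\end{proof}

\section{The threshold at order two}\label{sec:threshold}

Consider an isolated product mode of mass $w$ that shares no prefix or suffix with the rest of the measure across some cut. On this mode the information ratio is $1/w$, so the mode contributes $w^{2-\alpha}$ to $\rho(\iota_k^{\alpha-1})$. A bound on this moment excludes very light isolated modes exactly when $\alpha>2$. We now show that it excludes all traps.

\subsection{Orders above two}

\begin{lemma}\label{lem:renyi}
Let $2<\alpha\le\infty$ and $R_\alpha(\rho)\le R$. Put $\theta_\alpha=\frac12\,4^{-\alpha/(\alpha-2)}$, with $\theta_\infty=1/8$. Then $\rho(\partial_{1/2}S)\ge\rho(S)/2$ whenever $\rho(S)\le\theta_\alpha/R$.
\end{lemma}
\begin{proof}
Let $w=\rho(S)\le1/8$. The martingale $\rho(S\mid x_{\le k})$, $k=0,\dots,d$, starts at $w$ and ends at $\I_S$. Let $E_k$ be the event that it first exceeds $1/2$ at index $k$. These events are disjoint and cover $S$ up to a null set. Also $\sum_k\rho(E_k)\le2\sum_k\rho(S\cap E_k)\le2w$.

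Let $B_k=\{\rho(S\mid x_{>k})>1/2\}$. Then $\rho(B_k)\le2w$, and $B_d$ is empty. Every point of $(S\cap E_k)\setminus B_k$ lies in $\partial_{1/2}S$. Hence
\[
\rho(S\setminus\partial_{1/2}S)\le\sum_{k<d}\rho(E_k\cap B_k).
\]
The event $E_k$ depends only on $x_{\le k}$, and $B_k$ only on $x_{>k}$. For finite $\alpha$, we apply H\"older's inequality first under $\rho_{\le k}\otimes\rho_{>k}$ and then to the sum:
\begin{align*}
\sum_{k<d}\rho(E_k\cap B_k)&\le\sum_{k<d}\rho(\iota_k^{\alpha-1})^{1/\alpha}\big(\rho(E_k)\rho(B_k)\big)^{1-1/\alpha}\\
&\le R^{1-2/\alpha}(2w)^{2-2/\alpha}=2w\,(2wR)^{1-2/\alpha}\le w/2.
\end{align*}
For $\alpha=\infty$, the sum is at most $R\sum_k\rho(E_k)\rho(B_k)\le4Rw^2\le w/2$.
\end{proof}

\begin{theorem}\label{thm:renyi}
Let $2<\alpha\le\infty$ and $\epsilon,\delta\in(0,1)$. Suppose that
\begin{equation}\label{eq:renyi}
\nu_j\le C\nu_{j-1}\qquad\text{and}\qquad R_\alpha(\nu_j)\le R,\qquad j=1,\dots,L.
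\end{equation}
Then Algorithm~\ref{alg:cross}, with $N$ and $J$ depending only on $\alpha,R,C,d,L,\epsilon,\delta$, achieves \eqref{eq:goal} with probability at least $1-\delta$ from at most
\[
c_\alpha\,R^2\log^2(2R)\,\Big(\frac{CdL}{\epsilon\delta}\Big)^{c_0}
\]
fibres. Here $c_0$ is an absolute constant and $c_\alpha$ depends only on $\alpha$.

The same conclusion holds if \eqref{eq:renyi} is satisfied instead by probability densities $\rho_0=1,\rho_1,\dots,\rho_L$ with $\rho_j\le C\nu_j$ and $\TV(\rho_L,\nu)\le\epsilon\delta/(160d)$.
\end{theorem}
\begin{proof}
It suffices to prove the second statement. Set
\[
s=\frac12,\qquad\gamma=\min\Big\{\frac{\theta_\alpha}{12C},\frac{\epsilon\delta}{160d}\Big\},\qquad\eta=\frac\gamma R,\qquad r=\frac{4R}\gamma.
\]
Then (A1) and \eqref{eq:eta} hold. Since $12C\eta\le\theta_\alpha/R$, Lemma~\ref{lem:renyi} gives (A3). For finite $\alpha$, Markov's inequality gives
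\[
\rho_j\big(\max_k\iota_k>r\big)\le\frac{R^{\alpha-2}}{r^{\alpha-1}}=\frac1R\Big(\frac\gamma4\Big)^{\alpha-1}\le s^2\eta.
\]
For $\alpha=\infty$, the left side is zero. Thus (A2) holds. Take the smallest $J$ and $N$ allowed by Theorem~\ref{thm:main}. In \eqref{eq:N}, the parameter $R$ enters linearly through $r$ and logarithmically through $\eta$. The bound on $MdN^2$ follows.
\end{proof}

\subsection{Lower bounds}

One family shows that both the threshold and the exponent in Theorem~\ref{thm:renyi} are optimal.

\begin{theorem}\label{thm:lower}
Let $\lambda$ be uniform on $\{0,1\}^d$. For a point $x^\ast$, let $\pi=1+(2^d-1)\I_{\{x^\ast\}}$ and $\pi_j=\pi^{j/d}$, with $L=d$.
\begin{enumerate}
\item We have $\nu_j\le2\nu_{j-1}$. Both $\pi_j$ and $\sqrt{\pi_j}$ have TT ranks at most two. The R\'enyi mutual information of $\nu_j$ of any order $\alpha\le2$ is at most $\log2$ at every cut.
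\item For $2<\alpha\le\infty$, we have $R_\alpha(\nu_j)\le c'_\alpha2^{d/2}$, where $c'_\alpha$ depends only on $\alpha$.
\item Suppose that a randomised adaptive algorithm reads at most $Q$ fibres of $\pi_0,\dots,\pi_L$ and, for every $x^\ast$, returns a point whose law is within total variation distance $1/4$ of $\nu$. Then $Q\ge2^{d-3}-1/2$.
\end{enumerate}
Consequently, no algorithm has a cost polynomial in $d$ and $L$ under a bounded information of order $\alpha\le2$ and bounded successive ratios alone. For $\alpha>2$ and $b<2$, no algorithm has cost $R^{b}\cdot{\rm poly}(d,L)$ under \eqref{eq:renyi} with $C=2$.
\end{theorem}
\begin{proof}
We have $\pi_j=1+(2^j-1)\I_{\{x^\ast\}}$, so $\pi_j\le2\pi_{j-1}$ and $1\le z_{j-1}\le z_j<2$. Each of $\pi_j$ and $\sqrt{\pi_j}$ is a constant plus a product function. Proposition~\ref{prop:rank} gives $\nu_j(\iota_k)\le2$, which proves the first claim.

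Every marginal density of $\nu_j$ is at least $1/2$, and a conditional density of $k$ binary variables is at most $2^k$. Hence $\iota_k\le2^{1+\min(k,d-k)}$. This settles the second claim for $\alpha=\infty$. For finite $\alpha$, it gives
\[
\sum_k\nu_j(\iota_k^{\alpha-1})\le2\sum_k2^{(1+\min(k,d-k))(\alpha-2)}\le\frac4{1-2^{2-\alpha}}\,2^{(1+d/2)(\alpha-2)}.
\]

For the third claim, $\nu(\{x^\ast\})>1/2$, so the algorithm returns $x^\ast$ with probability at least $1/4$. Fix its random seed, and consider a run of at most $Q$ queries in which every fibre is answered by the constant one. These fibres and the output contain at most $2Q+1$ points. For any other $x^\ast$, the actual run coincides with this run and does not return $x^\ast$. Averaging over the seed and a uniform $x^\ast$ gives $(2Q+1)2^{-d}\ge1/4$.
\end{proof}

Algorithm~\ref{alg:cross} with $\epsilon=\delta=1/8$, followed by one evaluation of $\hat T$, performs the task in the third claim. The two theorems therefore concern the same problem. Theorem~\ref{thm:lower} also shows that (A3) cannot be dropped from Corollary~\ref{cor:rank}, whichever algorithm is used.

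\section{Examples}\label{sec:examples}

We verify the hypotheses of Theorem~\ref{thm:renyi} for two multimodal families. In both, the algorithm sees only fibres of the tempered densities.

\subsection{Small-noise posteriors}

Let $\lambda$ be uniform on $[0,1]^d$ with $d=m\ell$, and write $x=(y_1,\dots,y_m)$ with blocks $y_i\in[0,1]^\ell$. For a noise level $0<\sigma\le1$, consider
\[
\pi(x)=\exp\Big(-U(x)-\sigma^{-2}\sum_{i=1}^m\Phi_i(y_i)\Big).
\]
We assume the following for some $\kappa\ge1$, with distances in the maximum norm.
\begin{itemize}
\item Each misfit satisfies $\kappa^{-1}\dist(y,Z_i)^2\le\Phi_i(y)\le\kappa\dist(y,Z_i)^2$, where $Z_i\subset[0,1]^\ell$ is a non-empty set of at most $\kappa$ points.
\item Changing one block changes the prior potential $U$ by at most $\kappa$. For each $i$, the potential is uniformly within $\kappa$ of a function of $y_{\le i}$ plus a function of $y_{>i}$.
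\end{itemize}
The posterior concentrates near the set $Z_1\times\dots\times Z_m$, which may be exponentially large. The misfits may have any number of other local minima, and the prior need not be Markov.

\begin{proposition}\label{prop:posterior}
Under these assumptions, there is a tempering schedule for which Algorithm~\ref{alg:cross} achieves \eqref{eq:goal} with probability at least $1-\delta$ from at most $\big(d\log(\ee/\sigma)/(\epsilon\delta)\big)^{c}$ fibres. The exponent $c$ depends only on $\kappa$ and $\ell$.
\end{proposition}
\begin{proof}
Constants in this proof depend only on $\kappa$ and $\ell$. Let $\beta\in[0,1]$, $t=\beta/\sigma^2$ and $u\ge1$. Under the density proportional to $\pi^\beta$, and conditionally on the other blocks,
\begin{equation}\label{eq:blocktail}
\Pp\big[t\dist(y_i,Z_i)^2>u\big]\le c_1\ee^{-u/(2\kappa)}.
\end{equation}
Indeed, the event is empty if $t\le1$. If $t>1$, the integral of $\ee^{-t\Phi_i}$ over the event is $\mathcal O(\ee^{-u/(2\kappa)}t^{-\ell/2})$, and its integral over the cube is at least $\ee^{-\kappa}t^{-\ell/2}$. The prior changes the ratio by a factor of at most $\ee^\kappa$.

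Choose $\Lambda\ge2$ of size $\mathcal O(\log(d/(\epsilon\delta)))$ such that $c_1m\,\ee^{-\Lambda/(4\kappa)}\le\epsilon\delta/(160d)$, and put $h=1/(2\kappa m\Lambda)$. Use the schedule
\[
\beta_0=0,\qquad\beta_1=h\sigma^2,\qquad\beta_{j+1}=\min\{1,(1+h)\beta_j\}\quad(j\ge1).
\]
Its length is $L=\mathcal O(h^{-1}\log(1/(h\sigma^2)))$. Put $t_j=\beta_j/\sigma^2$, and let $\rho_j$ be $\nu_j$ conditioned on
\[
G_j=\{x:\ t_j\dist(y_i,Z_i)^2\le\Lambda\ \text{ for all }i\}.
\]
These sets are nested, $G_0=G_1=\X$, and $t_{j+1}\le2t_j$ for $j\ge1$. By \eqref{eq:blocktail} with $u=\Lambda/2$, both $\nu_j(G_j)$ and, for $j<L$, $\nu_j(G_{j+1})$ are at least $1-\epsilon\delta/(160d)$. This gives $\rho_j\le2\nu_j$ and the required bound on $\TV(\rho_L,\nu)$.

On $G_{j+1}$, the oscillation of $\log(\pi_{j+1}/\pi_j)$ is at most
\[
(\beta_{j+1}-\beta_j)\kappa m+(t_{j+1}-t_j)\kappa m\min\{1,\Lambda/t_{j+1}\}\le h\kappa m+h\kappa m\Lambda\le1.
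\]
Since $\rho_j(G_{j+1})\ge1/2$, we obtain $\rho_{j+1}\le2\ee\,\rho_j$.

Finally, consider a cut inside or at the right end of block $i$. The potential $U$ is within $2\kappa$ of a function of $y_{<i}$ plus a function of $y_{>i}$. On $G_j$, we have $0\le t_j\Phi_i\le\kappa\Lambda$. The allowed values of $y_i$ form a union of at most $\kappa$ boxes, whose volumes differ by factors of at most $2^\ell$. Thus $\rho_j$ is within a factor $\kappa\ee^{\kappa(\Lambda+4)}$ of a mixture of products across the cut, with one component per box and weights at least $1/(\kappa2^\ell)$. Proposition~\ref{prop:mixture} gives
\[
R_\infty(\rho_j)\le\kappa^42^\ell\ee^{3\kappa(\Lambda+4)}.
\]
This is polynomial in $d/(\epsilon\delta)$ and independent of $\sigma$. The result follows from the second part of Theorem~\ref{thm:renyi}.
\end{proof}

\subsection{A target with large ranks and slow mixing}

Let $\ell\ge2$, let $m$ be even, and let $\lambda$ be uniform on $\{0,1\}^d$ with $d=m^2\ell$. Split $x$ into $m$ consecutive groups $y^{(1)},\dots,y^{(m)}$, each consisting of $m$ blocks of length $\ell$. For a function $\psi:\{0,1\}^{m\ell}\to\{0,1\}$, define
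\[
H(y)=\sum_{i=1}^my_{i\ell}-d\sum_{k<m\ell,\ \ell\nmid k}\I[y_k\ne y_{k+1}],\qquad
\pi(x)=\prod_{g=1}^m\exp\big(H(y^{(g)})+\psi(y^{(g)})\big).
\]
We use $\pi_j=\pi^{j/L}$ with $L=2d^2$.

By a \emph{local simulated tempering chain}, we mean a Markov chain on $\{0,\dots,L\}\times\X$ that is reversible for the density $\nu_j(x)/(L+1)$. In each step, it either changes $j$ by one or changes fewer than $\ell$ coordinates of $x$.

\begin{proposition}\label{prop:separation}
There is an absolute constant $c>0$ such that, for all sufficiently large even $m$ and all $\ell\ge2$, some $\psi$ has the following properties.
\begin{enumerate}
\item Condition \eqref{eq:renyi} holds with $\alpha=\infty$, $R=81$ and $C=\ee$. Hence the resampled cross has polynomial cost.
\item Every local simulated tempering chain has spectral gap at most $\ee^{-cm}$.
\item Every probability density $f$ with TT ranks at most $\ee^{cm}$ satisfies $\TV(\nu,f)\ge1-\ee^{-cm}$.
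\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix A.
\end{proof}

\section{Conclusion}

We have shown that alternating cross sweeps, carried along overlapping bridging densities, construct an accurate inverse Rosenblatt transport when the information across each cut is small and there are no traps. The cost is quadratic in an information parameter, just as the cost of a TT-cross sweep is quadratic in the rank. The analysis separates two requirements.
\begin{itemize}
\item An area law allows small index sets to represent the marginals. Low TT rank is one way to obtain it, but Proposition~\ref{prop:separation} shows that the ranks may be very large.
\item Expansion of small sets allows the sweeps to find those index sets. It follows from an area law of any order above two. It does not follow from low rank, and without it every algorithm can fail.
\end{itemize}

Several questions remain. We have not optimised the constants or the powers of $d$ in \eqref{eq:N}, and we have not tested the method numerically. It would be useful to know whether maximum-volume pivoting with random enrichment corrects its errors in a similar way. It is also natural to ask whether the changes of coordinates in DIRT can provably reduce the information parameter. This would extend the guarantees to targets that satisfy no area law in their original coordinates.

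\section{Appendix A: proof of Proposition~\ref{prop:separation}}

For $\beta\in[0,1]$, let $\mu_\beta$ be the law of one group with density proportional to $\ee^{\beta H}$. Under $\mu_\beta$, the block ends $y_{i\ell}$ and the indicators $\I[y_k\ne y_{k+1}]$, $\ell\nmid k$, are all independent. Each block end has mean $\ee^\beta/(1+\ee^\beta)\in[1/2,3/4]$, and each indicator has mean at most $\ee^{-\beta d}$. Under $\nu_j$, the groups are independent, and the law of each is within a factor $\ee$ of $\mu_{j/L}$.

\paragraph{Area law.} The oscillation of $\log\pi$ is at most $d^2+2d\le L$, so $\nu_j\le\ee\,\nu_{j-1}$. The law $\mu_\beta$ is a Markov chain in which each $y_k$ takes each value with probability at least $1/4$. Conditioning on $y_k$ expresses it as a mixture of two products across the $k$-th cut. By independence of the groups and Proposition~\ref{prop:mixture}, $R_\infty(\nu_j)\le4\ee^3<81$.

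\paragraph{Spectral gap.} Let $S$ consist of the states $(j,x)$ for which $j\ge L/2$, every block of the first group is constant, and the average of the $m$ block ends of that group is at least $0.65$. The mean of a block end is below $0.623$ at $\beta=1/2$ and above $0.679$ for $\beta\ge3/4$. By Hoeffding's inequality, the stationary mass of $S$ lies in $[1/8,2/3]$ for large $m$.

A transition out of $S$ either starts in $S$ at level $L/2$, or ends at a level $j\ge L/2$ with a non-constant block in the first group. The stationary flow out of $S$ is therefore at most
\[
\ee\cdot\exp\big(-2m(0.027)^2\big)+\ee\,d\,\ee^{-d/2}.
\]
Inserting $\I_S$ into the variational formula for the spectral gap proves the second claim.

\paragraph{TT ranks.} Split one group into two halves $a,b$. Under $\mu_1$, they are independent with a common probability vector $P$, and $\max_aP_a\le(3/4)^{m/2}$. Put $\xi_{ab}=2\psi(a,b)-1$ and $W_{ab}=\sqrt{P_a}\,\xi_{ab}\sqrt{P_b}$. For independent uniform signs $\xi_{ab}$,
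\[
\E\,{\rm tr}\big((WW^\top)^2\big)\le2\sum_aP_a^2\le2(3/4)^{m/2},
\]
because a term of the trace has zero mean unless its two rows or its two columns coincide. We fix $\psi$ such that the spectral norm $\omega$ of $W$ is at most $2(3/4)^{m/8}$.

Let $w=(\ee-1)/(\ee+1)\in(0.46,0.47)$. Under the target, one group has the probability matrix
\[
G_{ab}=P_aP_b(1+w\xi_{ab})/\zeta,\qquad\text{where }|\zeta-1|\le\omega.
\]
Let $F$ be a probability matrix of rank at most $p$, where $p\omega\le1/100$, and let $\tau=\TV(G,F)$. Denote its marginals by $F'$ and $F''$. The marginals of $G$ are at most $2P$. As in Proposition~\ref{prop:rank}, the rectangle
\[
\Omega=\{a:F'_a\le4P_a\}\times\{b:F''_b\le4P_b\}
\]
therefore has $G$-mass at least $1-2\tau$.

The matrix $K_{ab}=F_{ab}/\sqrt{F'_aF''_b}$, with $0/0=0$, is a contraction of rank at most $p$. Its nuclear norm is thus at most $p$. The sum $\sum_\Omega\xi_{ab}F_{ab}$ is the Frobenius inner product of $K$ with $D'WD''$, where $D'$ and $D''$ are diagonal matrices with entries in $[0,2]$. Its absolute value is at most $4p\omega$. Hence
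\[
\frac{w-\omega}{1+\omega}\le\sum_{a,b}\xi_{ab}G_{ab}\le4p\omega+2\tau+2\tau.
\]
The left side exceeds $0.44$, so $\tau\ge1/10$. It follows that the affinity satisfies $\sum_{a,b}\sqrt{G_{ab}F_{ab}}\le\sqrt{1-\tau^2}\le\sqrt{0.99}$.

Now let $f$ be a probability density on $\X$ with TT ranks at most $p$. Fixing earlier groups and summing over later groups does not increase the rank across the middle of a group. Every conditional law of a group given the earlier groups thus has affinity at most $\sqrt{0.99}$ with $G$. Summing over the groups from last to first gives $\lambda(\sqrt{\nu f})\le0.99^{m/2}$. Therefore $\TV(\nu,f)\ge1-0.99^{m/2}$ whenever $p\le(4/3)^{m/8}/200$, which proves the third claim. \qed

\end{document}
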